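\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\title{A Simpler Proof of Well-Posedness for a Reaction-Diffusion Model of Chemotherapy with Boundary Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the well-posedness theorem of Morgan, Tang and Yin for a quasilinear system describing normal, tumor and immune cells and a drug injected through the boundary of a tissue. For bounded non-negative data and uniformly positive diffusion, a global bounded weak solution is obtained from one linear estimate and Schauder's fixed point theorem. No approximate system and no Moser or De Giorgi iteration enters the construction. The solution is classical for smooth data. Existence requires the drug consumption rate to be continuous in the concentrations, and uniqueness requires it to be locally Lipschitz; these conditions are not stated in the original, but cannot be dropped. Uniqueness is proved for diffusion coefficients which are locally Lipschitz in the unknown and only measurable in space and time. We also obtain tumor extinction under a positive immune source and a small mean growth rate, and an optimal injection rate when the constraints are feasible.
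\end{abstract}

\section{Introduction}

A chemotherapeutic drug destroys healthy and immune cells along with the tumor, and mathematical models are used to weigh these effects against each other. Kuznetsov, Makalkin, Taylor and Perelson \cite{KMTP94} described the tumor-immune interaction by ordinary differential equations, and De Pillis and Radunskaya \cite{DPR03} studied a model which includes normal cells and a drug. Diffusion was added by Ansarizadeh, Singh and Richards \cite{ASR17} in one dimension and by Yin \cite{Yin22} in any dimension.

\medskip
Morgan, Tang and Yin \cite{MTY24} let the diffusion depend on the concentrations and the drug enter through the boundary. Their main theorem \cite[Theorem 2.3]{MTY24}, on which their stability and control results rest, asserts global existence, boundedness, regularity and uniqueness. To construct a solution they smooth the coefficients and the initial data, truncate the reactions and apply Galerkin's method. Non-negativity comes from an auxiliary system and uniqueness for the approximate problem. An $L^1$ bound is then raised to an $L^\infty$ bound by the iteration of Alikakos \cite{Ali79}, and the approximation is removed.

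Recently, Liu and Yin \cite{LY26} treated a semilinear variant with interior injection and H\"older initial data. They apply Schauder's theorem for a short time, using De Giorgi--Nash estimates, and continue the solution by means of an $L^1$--$L^\infty$ estimate. For a related quasilinear volume-surface system with H\"older initial data, see Disser \cite{Dis19}.

\medskip
In this paper we use the fact that all four reactions have the form
\[
F_i=P_i-q_iu_i,\qquad 0\le P_i\le Mq_i,
\]
with one constant $M$. If $P_i$, $q_i$ and the diffusion coefficients are frozen, we get four linear equations whose solutions obey a bound independent of the frozen state. Schauder's theorem then applies on a time interval of any length. The linear bound (Lemma \ref{lem:max}) takes one energy inequality and one first-order differential inequality.

For uniqueness, \cite{MTY24} assumes diffusion coefficients which are H\"older continuous in $(x,t)$ and refers to \cite{Nit13}. The parabolic result there concerns a single equation with a flux $a(x,\nabla u)$ independent of $t$ and $u$, so it does not apply directly. We therefore supply a proof, by one weighted energy inequality, and it does not need the H\"older assumption. Classical regularity theory for linear equations is quoted for the regularity and uniqueness statements only. The hypotheses are those of \cite{MTY24}, except that we make explicit some necessary regularity of the consumption rate $k_2$; see the examples after (H4).

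\medskip
The ingredients have a history. Separating production from loss is a familiar device for preserving positivity in numerical schemes \cite{Pat80}. Estimates like Lemma \ref{lem:max} are classical \cite{LSU68,Nit14}, and the differential inequality in its proof comes from the elliptic theory of Ladyzhenskaya and Ural'tseva \cite[Ch.~2, Lemma 5.1]{LU68} and of Hartman and Stampacchia \cite{HS66}. The uniqueness proof combines a small-oscillation weight, in the spirit of the uniqueness ``in the small'' of \cite{LU68}, with an $L^1$ estimate of the kind known for scalar equations \cite{Art86,Ott96} and with Nagumo's argument \cite{Nag26}.

\medskip
Section \ref{sec2} presents the model. The main theorem is proved in Subsection \ref{sec21}. Subsection \ref{sec22} and Section \ref{sec3} contain short applications to large-time behavior and optimal control, and Section \ref{sec4} concludes. Two lemmas on linear equations are proved in the appendices.

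\section{The Mathematical Model}\label{sec2}

Let $\Omega\subset\R^n$ be a bounded domain with $C^2$ boundary $S$ and outer normal $\nu$. For $\tau>0$ put $Q=\Omega\times(0,\tau)$ and $\Sigma=S\times(0,\tau)$. The concentrations $\mathbf u=(u_1,u_2,u_3,u_4)=(N,T,I,U)$ of normal cells, tumor cells, immune cells and drug satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tu_i=\nabla\cdot(d_i(x,t,u_i)\nabla u_i)+F_i(x,t,\mathbf u)&&\text{in }Q,\\
&d_i(x,t,u_i)\,\partial_\nu u_i=g_i&&\text{on }\Sigma,\\
&\mathbf u(\cdot,0)=\mathbf u_0=(N_0,T_0,I_0,U_0)&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $g_1=g_2=g_3=0$ and $g_4=v(x,t)H(N-a_0)$, where $v$ is the injection rate. We write the reactions of \cite{MTY24} as $F_i=P_i-q_iu_i$, with
\begin{equation}\label{split}
\begin{aligned}
P_1&=r_1N,& q_1&=r_1b_1N+c_4T+a_3(1-e^{-U}),\\
P_2&=r_2T,& q_2&=r_2b_2T+c_2I+c_3N+a_2(1-e^{-U}),\\
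P_3&=r_3I+s(x,t)+\frac{\rho IT}{\alpha+T},\qquad& q_3&=r_3b_3I+c_1T+k_1+a_1(1-e^{-U}),\\
P_4&=0,& q_4&=k_2.
\end{aligned}
\end{equation}
The rates $r_i$ and $k_2$ may depend on $(x,t,\mathbf u)$. We often omit the arguments $(x,t)$, and $\|\cdot\|_p$ denotes an $L^p$ norm. We use
\[
\|w\|_{V_2}=\max_{0\le t\le\tau}\|w(t)\|_2+\|\nabla w\|_{L^2(Q)},\qquad
W=L^2(0,\tau;H^1(\Omega))\cap H^1(0,\tau;H^1(\Omega)^*).
\]

\subsection{Global Existence, Regularity and Uniqueness}\label{sec21}

All coefficients are measurable in $(x,t)$. The following conditions are assumed for every $\tau$, with constants that may depend on $\tau$.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $d_i\ge\delta_0>0$, and $d_i(x,t,z)$ is bounded and Lipschitz in $z$ on bounded subsets of $[0,\infty)$, uniformly in $(x,t)$. The $r_i$ are locally Lipschitz in $\mathbf u$, uniformly in $(x,t)$, and $0<r_0\le r_i\le R_0$.
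\item $0\le v,s\le A_1$. The function $H\in C^1(\R)$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[\delta,\infty)$ for some $\delta>0$.
\item The initial data are non-negative and belong to $L^\infty(\Omega)$.
\item The constants $a_i,b_i,c_i,k_1,\alpha,\rho$ are positive. The rate $k_2$ is bounded and continuous in $\mathbf u$, and $k_2\ge k_0>0$.
\end{enumerate}

In \cite{MTY24} the $d_i$ are $C^1$ in $z$, uniformly in $(x,t)$; (H1) records what we use of this. No regularity of $k_2$ in $\mathbf u$ is stated there, but some has to be understood, as two examples with $v=0$ and $U_0=1$ show.
\begin{itemize}
\item Let $k_2=3$ for $U\ge e^{-2t}$ and $k_2=1$ otherwise. Testing with $U-e^{-2t}$ forces $U=e^{-2t}$, which is not a solution. So existence can fail without continuity.
\item Let $k_2=1+\min\{1,|t+\log U|^{1/2}\}$. Both $e^{-t}$ and $e^{-t-t^2/4}$ solve the equation of $U$ for $t\le2$. So uniqueness can fail without a Lipschitz condition.
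\end{itemize}

\begin{definition}
A weak solution on $Q$ is a non-negative $\mathbf u\in(W\cap L^\infty(Q))^4$ with $\mathbf u(0)=\mathbf u_0$ such that, for all $\psi\in L^2(0,\tau;H^1(\Omega))$ and $i=1,\dots,4$,
\[
\int_0^\tau\langle\partial_tu_i,\psi\rangle+\iint_Qd_i(u_i)\nabla u_i\cdot\nabla\psi=\iint_QF_i(\mathbf u)\psi+\iint_\Sigma g_i\psi .
\]
It is global if it is a weak solution for every $\tau$.
\end{definition}

We recall some standard facts \cite{LSU68,Lio69,DL92}. The trace and Sobolev inequalities read
\begin{equation}\label{ineq}
\int_S|w|\le c_S\int_\Omega(|w|+|\nabla w|),\qquad \|w\|_{L^{2+4/n}(Q)}\le C(\Omega,\tau)\|w\|_{V_2}.
\end{equation}
The space $W$ embeds continuously in $C([0,\tau];L^2(\Omega))$, and the usual chain rule in time holds in $W$. It embeds compactly in $L^2(Q)$ by the Aubin--Lions lemma. The trace inequality for $w^2$ then shows that the trace map $W\to L^2(\Sigma)$ is compact. Finally, for bounded measurable $d\ge\delta_0$, $q$, $f$, $g$, $u_0$, the linear problem
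\begin{equation}\label{lin}
u_t-\nabla\cdot(d\nabla u)+qu=f\ \text{ in }Q,\qquad d\,\partial_\nu u=g\ \text{ on }\Sigma,\qquad u(0)=u_0
\end{equation}
has a unique weak solution in $W$. Its norm is bounded in terms of $\Omega$, $\tau$, $\delta_0$ and the sup norms of the data.

The only pointwise estimate needed for existence is the following. It is proved in Appendix \ref{appA}.

\begin{lemma}\label{lem:max}
In \eqref{lin} let $q\ge0$, $0\le f\le Mq$, $0\le g\le A$ and $0\le u_0\le M$, with constants $M,A\ge0$. Then
\[
0\le u\le M+\Lambda A\quad\text{in }Q,
\]
where $\Lambda$ depends only on $\Omega$, $\tau$ and $\delta_0$.
\end{lemma}

For uniqueness we use a consequence of the De Giorgi--Nash theorem, proved in Appendix \ref{appB}.

\begin{lemma}\label{lem:approx}
Let $u\ge0$ be a bounded solution of \eqref{lin}. Then $u$ is locally H\"older continuous on $\overline\Omega\times(0,\tau]$, and on all of $\overline Q$ if $u_0\in C^1(\overline\Omega)$. Moreover, for every $\eps>0$ there is a locally Lipschitz function $\bar u$ on $\overline\Omega\times(0,\tau]$ with
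\[
0\le u-\bar u\le\eps,\qquad |\nabla\bar u|^2+|\bar u_t|\le C_\eps/t .
\]
\end{lemma}

We can now state the main theorem. Put
\[
M=\max\Big\{\max_i\|u_i(0)\|_\infty,\ \frac1{b_1},\ \frac1{b_2},\ \frac{1+\rho/r_0}{b_3},\ \frac{A_1}{k_1}\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H4)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item Problem \eqref{sys} has a global weak solution. Every weak solution on $Q$ satisfies
\[
0\le N,T,I\le M,\qquad 0\le U\le M+\Lambda\|v\|_{L^\infty(\Sigma)}.
\]
\item If $d_i,r_i,k_2,s,v$ are smooth, every weak solution is classical: $\mathbf u\in C^{2,1}(Q)$, both $\mathbf u$ and $\nabla\mathbf u$ are continuous on $\overline\Omega\times(0,\tau]$, and the equations and boundary conditions hold pointwise. If $\mathbf u_0\in C^1(\overline\Omega)$, then $\mathbf u$ is continuous on $\overline Q$. If $\mathbf u_0$ is smooth and satisfies the boundary conditions at $t=0$, then so is $\nabla\mathbf u$.
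\item If $k_2$ is locally Lipschitz in $\mathbf u$, uniformly in $(x,t)$, the weak solution is unique.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Since $P_3\le(1+\rho/r_0)r_3I+A_1$, we read off from \eqref{split} that
\begin{equation}\label{key}
0\le P_i(\mathbf z)\le Mq_i(\mathbf z)\qquad\text{for all }\mathbf z\in[0,\infty)^4,\quad i=1,\dots,4 .
\end{equation}
Lemma \ref{lem:max} therefore gives the stated bounds for any weak solution.

Let $0\le v\le A$, and consider the closed convex set
\[
K=\{\mathbf z\in L^2(Q)^4:\ 0\le z_i\le M+\Lambda A\}.
\]
For $\mathbf z\in K$ define $\mathbf u=\Phi(\mathbf z,v)$ by solving, for $i=1,2,3,4$ in this order,
\begin{equation}\label{frozen}
\partial_tu_i-\nabla\cdot(d_i(z_i)\nabla u_i)+q_i(\mathbf z)u_i=P_i(\mathbf z),\qquad d_i(z_i)\partial_\nu u_i=g_i,
\end{equation}
with the given initial data. The flux $g_4=vH(u_1-a_0)$ uses the function $u_1$ already found. By \eqref{key} and Lemma \ref{lem:max}, $\Phi(\cdot,v)$ maps $K$ into $K$. Its image is bounded in $W^4$, hence relatively compact in $L^2(Q)^4$.

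We check continuity, letting $v$ vary as well for later use. For $0\le v^j\le A$,
\begin{equation}\label{cont}
\mathbf z^j\to\mathbf z\text{ in }K,\quad v^j\overset{*}{\rightharpoonup}v\text{ in }L^\infty(\Sigma)
\quad\Longrightarrow\quad
\Phi(\mathbf z^j,v^j)\to\Phi(\mathbf z,v)\text{ in }L^2(Q)^4 .
\end{equation}
Indeed, every subsequence has a further one along which $\mathbf z^j\to\mathbf z$ a.e.\ and $\mathbf u^j=\Phi(\mathbf z^j,v^j)$ converges to some $\mathbf u$, weakly in $W^4$ and strongly in $L^2(Q)^4$ and $L^2(\Sigma)^4$. The coefficients in \eqref{frozen} converge boundedly a.e., and $H(u_1^j-a_0)\to H(u_1-a_0)$ in $L^2(\Sigma)$. So each term of the weak formulation passes to the limit, as does the initial condition. Uniqueness for \eqref{lin} gives $\mathbf u=\Phi(\mathbf z,v)$.

By Schauder's theorem $\Phi(\cdot,v)$ has a fixed point, which is a weak solution on $Q$. Its value at $t=\tau$ again satisfies (H3). Solving successively on $(0,1),(1,2),\dots$ gives a global solution.
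\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
As in \cite{MTY24}, this is linear Schauder theory. We use it in the following form, for \eqref{lin} with $q=0$ and $f$ bounded. If $d$ and $g$ are H\"older continuous, $u_0\in C^{1+\theta}(\overline\Omega)$ for some $\theta>0$, and $d\,\partial_\nu u_0=g$ at $t=0$, then $\nabla u$ is H\"older continuous on $\overline Q$ \cite{Lie87}. If $d$, $\nabla d$ and $f$ are locally H\"older continuous in $Q$, then $u\in C^{2,1}(Q)$ \cite[Ch.~III, \S12]{LSU68}.

By Lemma \ref{lem:approx}, the functions $\mathbf u$, $d_i(u_i)$, $F_i(\mathbf u)$ and $g_i$ are H\"older continuous away from $t=0$, and up to $t=0$ if $\mathbf u_0\in C^1(\overline\Omega)$. Apply the first statement on $\Omega\times(t',\tau)$ to $\zeta(t)u_i$, where $t'>0$ and $\zeta$ is a smooth cut-off vanishing near $t'$. For smooth compatible data, apply it to $u_i$ on $Q$. This gives the claims about $\nabla\mathbf u$. Now $\nabla[d_i(u_i)]$ is locally H\"older continuous, and the second statement applies.
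\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Let $\mathbf u$ and $\tilde{\mathbf u}$ be weak solutions on $Q$. We fix a component and drop its index. The difference $w=u-\tilde u$ solves $w_t=\nabla\cdot J+F-\tilde F$ with $J\cdot\nu=g-\tilde g$, where $J=d(\tilde u)\nabla w+(d(u)-d(\tilde u))\nabla u$. By (H1),
\begin{equation}\label{J}
J\cdot\nabla w\ge\tfrac{\delta_0}2|\nabla w|^2-Cw^2|\nabla u|^2,\qquad |J|\le C(|\nabla w|+|w||\nabla u|).
\end{equation}
We estimate $w$ in $L^p$ with $p$ close to $1$, using a weight that absorbs the term $w^2|\nabla u|^2$.

Let $\eps,\sigma,\kappa\in(0,1]$ and $p=1+\sigma$. For now, constants are independent of these parameters. Take $\bar u$ from Lemma \ref{lem:approx} and set
\[
m=(w^2+\kappa^2)^{1/2},\qquad \phi=m^p,\qquad \eta=\frac{u-\bar u}{\eps}\in[0,1],\qquad G=1+\frac{\sigma\eps}2\eta^2\in[1,2].
\]
As a function of $w$, $\phi$ has $\phi''=pm^{p-4}(\sigma w^2+\kappa^2)$, and
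\begin{equation}\label{phi}
|\phi'|\le2m^{p-1},\qquad \phi''\ge\sigma m^{p-2},\qquad w^2\phi''\le2\sigma m^p+2\kappa .
\end{equation}
Test the equation of $w$ with $G\phi'$ and that of $u$ with $\sigma\eta\phi$. For $t>0$ the chain rule gives
\[
\frac d{dt}\int_\Omega G\phi+\int_\Omega D=\int_\Omega\big[(F-\tilde F)G\phi'+\sigma(F-\bar u_t)\eta\phi\big]+\int_S\big[(g-\tilde g)G\phi'+\sigma g\eta\phi\big],
\]
where
\[
D=G\phi''J\cdot\nabla w+\sigma\eta\phi'\big[J\cdot\nabla(u-\bar u)+d(u)\nabla u\cdot\nabla w\big]+\frac\sigma\eps\,\phi\,d(u)\nabla u\cdot\nabla(u-\bar u).
\]
Put $X=m^{p/2-1}|\nabla w|$, $Y=m^{p/2}|\nabla u|$ and $R=m^{p/2}|\nabla\bar u|$. By \eqref{J} and \eqref{phi}, the three terms of $D$ are bounded below, respectively, by
\[
\sigma\big(\tfrac{\delta_0}2X^2-CY^2\big)-C\kappa|\nabla u|^2,\qquad -C\sigma(X+Y)(Y+R),\qquad \frac\sigma\eps\big(\tfrac{\delta_0}2Y^2-CR^2\big).
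\]
Use Young's inequality on the second. Then fix $\eps$, independently of $\sigma$ and $\kappa$, so small that the third absorbs all multiples of $Y^2$. From now on constants may depend on $\eps$. Since $R^2\le C\phi/t$, we obtain
\[
D\ge\frac{\sigma\delta_0}4X^2-\frac{C\sigma}t\phi-C\kappa|\nabla u|^2 .
\]

Restore the indices, and let $E=\sum_i\int_\Omega G_i\phi_i$ and $\Theta=\sum_i\phi_i$. The $F_i$ and $g_i$ are bounded, and they are Lipschitz in the state on the range of the two solutions. Also $m_jm_i^{p-1}\le\Theta$ and $|\partial_t\bar u_i|\le C/t$. Summing over $i$ gives
\begin{equation}\label{energy}
E'+\frac{\sigma\delta_0}4\sum_i\int_\Omega X_i^2\le\frac{C_*\sigma}tE+C\int_\Omega\Theta+C\int_S\Theta+C\kappa\int_\Omega|\nabla\mathbf u|^2,
\end{equation}
with $C_*\ge1$ and $C$ independent of $\sigma$ and $\kappa$. We use this inequality twice.

First, $\Theta$ and $E$ are bounded, so $E(t)\le E(t')+C\sigma\log(t/t')+Ct+C\kappa$ for $0<t'<t$. Letting $\kappa,\sigma\to0$ and then $t'\to0$, we find
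\begin{equation}\label{L1}
\sum_i\|w_i(t)\|_1\le Ct .
\end{equation}

Second, fix $\sigma=1/(2C_*)$. Since $|\nabla\phi_i|\le2\phi_i^{1/2}X_i$, the trace inequality and Young's inequality bound the boundary term in \eqref{energy} by $\frac{\sigma\delta_0}4\sum_i\int_\Omega X_i^2+CE$. Hence
\[
E'\le\Big(\frac1{2t}+C\Big)E+C\kappa\int_\Omega|\nabla\mathbf u|^2 .
\]
Apply Gronwall's lemma on $(t',t)$ and let $\kappa\to0$. By \eqref{L1} and the boundedness of the $w_i$,
\[
\sum_i\|w_i(t)\|_p^p\le C\sqrt{t/t'}\,\sum_i\|w_i(t')\|_p^p\le C\sqrt{tt'} .
\]
Letting $t'\to0$ gives $\mathbf u=\tilde{\mathbf u}$.
\end{proof}

\subsection{Stability analysis}\label{sec22}

In this subsection $\mathbf u$ is any global weak solution. Lemma \ref{lem:max} also gives the uniform bound of \cite[Proposition 2.4]{MTY24}, and the decay of the drug in the sup norm.

\begin{proposition}
Let {\rm(H1)--(H4)} hold with constants independent of $\tau$. Then $\mathbf u$ is bounded on $\Omega\times(0,\infty)$. If $\|v(t)\|_\infty\to0$ as $t\to\infty$, then $\|U(t)\|_\infty\to0$.
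\end{proposition}

\begin{proof}
We know that $N,T,I\le M$. For an integer $j\ge0$, the function $e^{k_0t}U(j+t)$ solves \eqref{lin} on $(0,1)$ with $q=k_2-k_0\ge0$ and $f=0$. Hence
\[
\|U(j+t)\|_\infty\le e^{-k_0t}\big(\|U(j)\|_\infty+\Lambda e^{k_0}\|v\|_{L^\infty(S\times(j,j+1))}\big),\qquad 0\le t\le1 .
\]
For $t=1$ this is a linear recursion with ratio $e^{-k_0}<1$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm:decay}
Assume {\rm(H1)--(H4)}, $s\ge\beta>0$, and $r_2\le\bar r(t)$ with $\bar r\in L^\infty_{\rm loc}[0,\infty)$. Put
\[
B=c_1\max\{\|T_0\|_\infty,1/b_2\}+k_1+a_1,\qquad \gamma=\min\{1/b_3,\beta/B\}.
\]
Then
\[
\|T(t)\|_\infty\le\|T_0\|_\infty\exp\Big(\frac{c_2\gamma}B+\int_0^t(\bar r-c_2\gamma)\Big).
\]
In particular, $T$ decays exponentially if $\limsup_{t\to\infty}t^{-1}\int_0^t\bar r<c_2\gamma$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:max} gives $T\le\max\{\|T_0\|_\infty,1/b_2\}$. Let $y(t)=\gamma(1-e^{-Bt})$. Where $I<y$ the logistic term in $F_3$ is non-negative, so $F_3\ge\beta-BI\ge\beta-By\ge y'$. Testing with $(y-I)_+$ gives $I\ge y$, and thus $F_2\le(\bar r-c_2y)T$. Therefore $T\exp(-\int_0^t(\bar r-c_2y))$ solves a diffusion equation with zero flux and non-positive source, and stays below $\|T_0\|_\infty$. Finally, $\int_0^ty\ge\gamma t-\gamma/B$.
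\end{proof}

In \cite[Theorem 2.7]{MTY24} the symbol $R_0$ denotes both the global bound for $r_2$ and its bound on a window of length $\xi$ in each treatment period of length $L$. If these are the same constant, that theorem follows with the threshold $R_*=c_2\gamma$. If the bound on the windows is a different constant $R_1$, we get decay when $\xi R_1+(L-\xi)R_0<c_2\gamma L$.

Smallness on the windows alone is not enough. Take $v=N_0=U_0=0$, positive constants $T_0,I_0,s,r_3$, and a periodic $r_2(t)$. For the spatially constant solution, $I$ is bounded by a constant $M'$ independent of $r_2$, and $(\log T)'\ge r_2(1-b_2T)-c_2M'$. So $T$ cannot tend to zero if the mean of $r_2$ exceeds $c_2M'$.

\section{The optimal injection rate}\label{sec3}

Fix $\tau,A,\lambda,b_0>0$. Call $v\in L^\infty(\Sigma)$ feasible if $0\le v\le A$ and the corresponding solution satisfies
\[
\int_\Omega N(t)\ge a_0,\qquad\int_\Omega I(t)\ge b_0\qquad\text{for }0\le t\le\tau .
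\]
The cost is $\mathcal J(v)=\int_\Omega T(\tau)+\lambda\|v\|_\infty$. The following is \cite[Theorem 3.1]{MTY24}, without the H\"older assumption on the $d_i$. Its proof needs no penalization.

\begin{theorem}
Assume {\rm(H1)--(H4)}, with $k_2$ as in Theorem \ref{thm:main}{\rm(iii)}. If there is a feasible control, then $\mathcal J$ attains its minimum over the feasible controls.
\end{theorem}

\begin{proof}
Let $v^j$ be a minimizing sequence. The states $\mathbf u^j=\Phi(\mathbf u^j,v^j)$ lie in $K$ and are bounded in $W^4$. Along a subsequence, $v^j\overset{*}{\rightharpoonup}v$ with $0\le v\le A$, and $\mathbf u^j\to\mathbf u$ weakly in $W^4$ and strongly in $L^2(Q)^4$. By \eqref{cont}, $\mathbf u$ is the state of $v$. For each $t$, the map $w\mapsto\int_\Omega w(t)$ is a bounded linear functional on $W$. Hence the constraints and the first term of $\mathcal J$ pass to the limit. The second term is weak-$*$ lower semicontinuous.
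\end{proof}

\section{Conclusion}\label{sec4}

The existence theory for \eqref{sys} reduces to the inequality $0\le P_i\le Mq_i$ and one bound for a linear equation. The same bound controls the solution for large times, and the continuity needed for Schauder's theorem also produces optimal controls. We have not revisited the attractor or the linearized optimality system of \cite{MTY24}.

\appendix
\section{Proof of Lemma \ref{lem:max}}\label{appA}

Since $q,f,g,u_0\ge0$, testing with the negative part of $u$ gives $u\ge0$.

For $\ell\ge0$ let $w=(u-M-c_SAt-\ell)_+$, and let $\mu(\ell)$ be the measure of $\{w>0\}\subset Q$. Then $w(0)=0$ and $(f-qu)w\le0$. Test with $w$. The moving level cancels the lower-order term in the trace inequality:
\begin{align*}
\frac12\frac d{dt}\int_\Omega w^2+\delta_0\int_\Omega|\nabla w|^2&\le A\int_Sw-c_SA\int_\Omega w\le c_SA\int_\Omega|\nabla w|\\
&\le\frac{\delta_0}2\int_\Omega|\nabla w|^2+\frac{c_S^2A^2}{2\delta_0}\,|\{w(t)>0\}| .
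\end{align*}
Thus $\|w\|_{V_2}\le CA\mu^{1/2}$. If $A=0$ we are done. Otherwise, H\"older's inequality and \eqref{ineq} give
\[
\Psi(\ell):=\iint_Qw\le\|w\|_{L^{2+4/n}(Q)}\,\mu^{\frac12+\frac1{n+2}}\le C_0A\,\mu(\ell)^{\frac{n+3}{n+2}},\qquad C_0=C_0(\Omega,\tau,\delta_0).
\]
But $\Psi(\ell)=\int_\ell^\infty\mu$, so $\Psi'=-\mu$ a.e. As long as $\Psi>0$ we therefore have
\[
\big(\Psi^{\frac1{n+3}}\big)'\le-\frac1{n+3}(C_0A)^{-\frac{n+2}{n+3}} .
\]
Since $\Psi(0)\le C_0A|Q|^{\frac{n+3}{n+2}}$, the function $\Psi$ vanishes at $\ell=(n+3)C_0A|Q|^{\frac1{n+2}}$. This proves the lemma with $\Lambda=c_S\tau+(n+3)C_0|Q|^{\frac1{n+2}}$. \qed

\section{Proof of Lemma \ref{lem:approx}}\label{appB}

We use the interior De Giorgi--Nash theorem \cite[Ch.~III, Theorem 10.1]{LSU68}. Let $u$ be a bounded weak solution of
\[
u_t=\nabla\cdot(\mathsf A\nabla u+\mathbf h)+f\quad\text{in }B_1\times(-1,0),
\]
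with $\mathsf A,\mathbf h,f$ bounded and measurable and $\mathsf A$ uniformly elliptic. Then $u$ is H\"older continuous on $B_{1/2}\times(-\frac14,0]$, with exponent and norm depending only on $n$, the ellipticity and the sup norms of $u,\mathsf A,\mathbf h,f$. If $u(\cdot,-1)$ is H\"older continuous, then so is $u$ on $B_{1/2}\times[-1,0]$.

This theorem also applies at boundary points, by the usual reflection (compare \cite{Nit13}). Where $\Omega=\{x_n>\chi(x')\}$, flatten $S$ by the volume-preserving map $x\mapsto(x',x_n-\chi(x'))$ and extend $u$ evenly. The boundary flux becomes the source $\nabla\cdot\mathbf h$, with $\mathbf h=\hat g(x',t)\operatorname{sgn}(x_n)e_n$ and $\hat g$ bounded. The term $qu$ is absorbed in $f$. This proves the continuity statements.

Now rescale the backward cylinder with top center $(x,t)$ and radius $r=c\sqrt t$ to unit size, where $c=c(\Omega,\tau)$ is small. This multiplies $\mathbf h$ by $r$ and $f$ by $r^2$, so they stay bounded. Hence, for some $\theta>0$,
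\[
|u(x,t)-u(y,t')|\le C\Big(\frac{|x-y|^2+|t-t'|}t\Big)^\theta,\qquad x,y\in\Omega,\quad 0<t'\le t\le\tau .
\]
For points outside the smaller cylinder, this inequality holds simply because $u$ is bounded.

Let $\operatorname{dist}$ be the distance of the Riemannian metric $|dx|^2/t+dt^2/t^2$ on $\R^n\times(0,\infty)$. Points at distance at most $\varrho\le1$ satisfy $|t-t'|\le C\varrho t$ and $|x-y|\le C\varrho\sqrt t$. So we can choose $\varrho$ such that the values of $u$ at such points differ by at most $\eps$. Following McShane \cite{McS34}, define
\[
\bar u(Z)=\inf_{Z'\in Q}\big\{u(Z')+\varrho^{-1}\|u\|_\infty\operatorname{dist}(Z,Z')\big\}.
\]
For $Z\in Q$, the choice $Z'=Z$ gives $\bar u(Z)\le u(Z)$. The expression in braces is at least $u(Z)-\eps$ if $\operatorname{dist}(Z,Z')\le\varrho$, and at least $\|u\|_\infty$ otherwise. Thus $0\le u-\bar u\le\eps$. Finally, $\bar u$ is Lipschitz for $\operatorname{dist}$, which gives $t|\nabla\bar u|^2+t^2\bar u_t^2\le\varrho^{-2}\|u\|_\infty^2$. \qed

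\end{document}
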